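# THE POSTERIOR OF A VECTOR OF NEUTRAL TO THE RIGHT PROCESSES BY THE CHAIN RULE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Epifani and Lijoi (2009) characterized the posterior distribution of a pair of dependent neutral to the right processes, given two samples of right-censored survival times. We give a short proof of their theorem which uses nothing about the prior except its Laplace transform. A censored observation shifts the argument of the transform, and an exact observation differentiates this shift in time. The theorem then follows from the chain rule and induction on the sample size. As in the original result, the underlying completely random measures have no drift and no fixed jumps, and the censoring times are fixed. The proof covers any finite number of samples and needs no density, differentiability or dependence assumption.

**Key words and phrases:** Completely random measures, Conjugacy, Laplace transform, Neutral to the right processes, Partial exchangeability, Right censoring.

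## 1. Introduction

A completely random measure $\mu$ on the half-line, with infinite total mass, defines a random survival function $t\mapsto e^{-\mu(0,t]}$. These are the neutral to the right (NTR) priors of Doksum (1974). To handle several samples, Epifani and Lijoi (2009) assign to each group one coordinate of a completely random vector $\mu=(\mu_1,\dots,\mu_d)$. Given $\mu$, the lifetimes are independent, and a lifetime $Y$ from group $i$ satisfies

$$\mathbb P[Y>y\mid\mu]=e^{-\mu_i(0,y]},\qquad y\ge 0. \tag{1.1}$$

Their main result, Proposition 7, concerns $d=2$. It says that, given right-censored data, $\mu$ is again completely random: its Lévy intensity is exponentially tilted, and independent jumps appear at the observed failure times.

The difficulty in theorems of this kind is that exact observations are events of probability zero, and that they may be tied. Epifani and Lijoi enclose the observed times in intervals of length $\varepsilon$, decompose the likelihood along the resulting partition, and find its leading term as $\varepsilon\downarrow0$ through a double binomial expansion. Riva-Palacio and Leisen (2018) extend their analysis to any $d$. For one sample, Kim (1999) treats finite Lévy measures first and then passes to the limit. The most direct derivation we know of is that of James (2006), for NTR processes with spatial marks. It represents the prior by a Poisson process and applies two general results, an exponential change of measure and a Palm disintegration over partitions of the sample (James, 2005). More recently, Brück (2025) has obtained posteriors for a larger class of priors from the conditional distributions of min-infinitely divisible sequences.

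The proof given here needs none of these tools. By (1.1), the event $\{Y>y\}$ adds the indicator of $(0,y]$ to the argument of the Laplace transform of $\mu$. The result is an explicit function of the single variable $y$, namely a continuous exponential times a step function. Its continuous decrease accounts for a new failure time, and its jumps account for ties with earlier ones. Both turn out to obey the same formula, provided that nothing is normalized until the end.

Several ingredients are classical. Updating an NTR prior one observation at a time goes back to Doksum (1974), Ferguson (1974) and Hjort (1990), and the censored step to Ferguson and Phadia (1979). Reading the posterior from a ratio of Laplace transforms is also the last step in Epifani and Lijoi (2009). The link between derivatives of a Laplace functional and conditioning on a point is familiar from Palm theory (Daley and Vere-Jones, 2008, Chapter 13), although we use no result from that theory. Our contribution is the treatment of exact observations in Lemma A.1 and the unnormalized induction built on it.

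Section 2 fixes the assumptions. Section 3 describes the joint law of $\mu$ and the data, and Section 4 the posterior. Section 5 contains some comments. The proofs are in the Appendix.

## 2. Some preliminaries

Let $d\ge1$, $\mathbb X=[0,\infty)^d\setminus\{0\}$ and $|x|=x_1+\dots+x_d$. We consider Lévy intensities on $(0,\infty)\times\mathbb X$ of the form

$$\nu(ds,dx)=\rho_s(dx)\,\gamma(ds). \tag{2.1}$$

Here $\gamma$ is a measure without atoms, finite on bounded sets, and $\rho$ is a kernel such that

$$s\mapsto\int(1\wedge|x|)\,\rho_s(dx)\quad\text{is finite, and }\gamma\text{-integrable on bounded sets.} \tag{2.2}$$

By disintegration, every Lévy intensity that charges no single time point can be written in this way. The intensities of Epifani and Lijoi are put in this form explicitly in Appendix A3.

Let $\mathscr F$ be the class of finite sums $f=\sum_k\lambda_k\mathbf 1_{(a_k,b_k]}$, with $\lambda_k\in[0,\infty)^d$ and $0\le a_k<b_k<\infty$. Write $\mu(f)=\sum_i\int f_i\,d\mu_i$, and let $e^{-f\cdot x}$ denote the function $(s,x)\mapsto e^{-f(s)\cdot x}$. A vector $\mu$ of random measures on $(0,\infty)$, finite on bounded sets, is a *completely random vector with intensity* $\nu$ if

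$$\mathrm E\big[e^{-\mu(f)}\big]=\exp\Big\{-\int\big(1-e^{-f\cdot x}\big)\,d\nu\Big\},\qquad f\in\mathscr F. \tag{2.3}$$

This is the usual requirement of independent increments with the Lévy–Khintchine Laplace transform. As in Epifani and Lijoi (2009, Section 2), there is no drift and there are no fixed jumps. We assume that $\mu_i(0,\infty)=\infty$ almost surely for each $i$, so that lifetimes are finite.

The sample consists of units $a=1,\dots,n$. Unit $a$ belongs to group $g(a)$ and has a fixed censoring time $c_a\in(0,\infty]$. Given $\mu$, the lifetimes $Y_a$ are independent and satisfy (1.1) with $i=g(a)$. We observe

$$T_a=Y_a\wedge c_a,\qquad \Delta_a=\mathbf 1\{Y_a\le c_a\}.$$

The data $D_n=((T_a,\Delta_a))_{a\le n}$ take values in $\mathcal Z^n$, where $\mathcal Z=(0,\infty)\times\{0,1\}$.

## 3. The joint law of the random measure and the data

To an observation from group $i$ that is censored at $t$, or exact at $t$, we attach respectively the function

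$$\ell^{\,i}_{t,0}(s,x)=\begin{cases}e^{-x_i},&s\le t,\\ 1,&s>t,\end{cases}
\qquad\qquad
\ell^{\,i}_{t,1}(s,x)=\begin{cases}e^{-x_i},&s<t,\\ 1-e^{-x_i},&s=t,\\ 1,&s>t.\end{cases}$$

For a sample $z=((t_a,\eta_a))_{a\le n}\in\mathcal Z^n$, put

$$w_z=\prod_{a=1}^n\ell^{\,g(a)}_{t_a,\eta_a},\qquad B_z=\{t_a:\eta_a=1\}.$$

Thus $B_z$ is the set of distinct failure times. For a finite set $B\subset(0,\infty)$ and a Borel function $v:(0,\infty)\times\mathbb X\to[0,1]$ with $\int v(u,x)\rho_u(dx)<\infty$ for $u\in B$, define

$$K(B,v)=\exp\Big\{-\int(1-v)\,d\nu\Big\}\prod_{u\in B}\int v(u,x)\,\rho_u(dx),
\qquad \gamma_B=\gamma+\sum_{u\in B}\delta_u, \tag{3.1}$$

with $e^{-\infty}=0$. If $u\in B_z$, then $w_z(u,x)$ contains a factor $1-e^{-x_i}\le 1\wedge|x|$. So, by (2.2), $K(B_z,v)$ is defined and finite whenever $0\le v\le w_z$.

Because of ties, the data need a suitable reference measure $m_n$ on $\mathcal Z^n$. Let $m_0$ be the unit mass at the empty sample, and set

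$$m_{n+1}(dz,dt,d\eta)=m_n(dz)\,\Big[\mathbf 1\{t\le c_{n+1}\}\,\gamma_{B_z}(dt)\,\delta_1(d\eta)+\delta_{c_{n+1}}(dt)\,\delta_0(d\eta)\Big], \tag{3.2}$$

omitting the last term if $c_{n+1}=\infty$. These measures are $\sigma$-finite.

**Proposition 1.** *Under the assumptions of Section 2, for every $f\in\mathscr F$ and every Borel set $A\subset\mathcal Z^n$,*

$$\mathrm E\big[e^{-\mu(f)}\,\mathbf 1_A(D_n)\big]=\int_A K\big(B_z,\,e^{-f\cdot x}w_z\big)\,m_n(dz). \tag{3.3}$$

Taking $f=0$ shows that $K(B_z,w_z)$ is the marginal density of the data with respect to $m_n$.

## 4. Posterior analysis

Write $w=w_{D_n}$ and $B=B_{D_n}$. Let $n_i(s)$ be the number of exact observations from group $i$ equal to $s$. Let $r_i(s)$ be the number of units in group $i$ known to outlive $s$, that is, those with $T_a>s$ together with those censored at $s$. Collecting factors gives

$$w(s,x)=\prod_{i=1}^d e^{-r_i(s)x_i}\,(1-e^{-x_i})^{n_i(s)}. \tag{4.1}$$

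This one function determines the whole posterior.

**Proposition 2.** *Under the assumptions of Section 2, the following holds almost surely. For each $u\in B$ one has $0<\int w(u,x)\rho_u(dx)<\infty$, and the conditional law of $\mu$ given $D_n$ is the law of*

$$\mu^*+\sum_{u\in B}J_u\,\delta_u, \tag{4.2}$$

*where*

(i) *$\mu^*$ is a completely random vector with intensity $w(s,x)\,\nu(ds,dx)$;*

(ii) *the vectors $J_u$, $u\in B$, are independent, and the law of $J_u$ is proportional to $w(u,x)\,\rho_u(dx)$;*

(iii) *$\mu^*$ is independent of $(J_u)_{u\in B}$.*

The theorem of Epifani and Lijoi is a special case. To state it in their notation, let $T_{(1)}<\dots<T_{(k)}$ be the distinct observed times. Let $n_{j,i}$ and $n^c_{j,i}$ count the exact and the censored observations from group $i$ at $T_{(j)}$, and put $\bar n_{j,i}=\sum_{l\ge j}n_{l,i}$ and $\tilde n^c_{j,i}=\sum_{l\ge j}n^c_{l,i}$. Let $\bar N_i(s)$ and $\tilde N^c_i(s)$ count the exact and the censored observations from group $i$ in $(s,\infty)$.

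**Corollary 1** (Epifani and Lijoi, 2009, Proposition 7). *In the sampling model of Section 2, let $d=2$ and let the Lévy intensity be given by $\nu((0,t]\times dx)=\nu_t(x)\,dx$, where $t\mapsto\nu_t(x)$ is differentiable on $(0,\infty)$ with derivative $\nu'_t(x)$. Then the posterior law of $\mu$ is that of (4.2), with $\mu^*$ and the jumps mutually independent. The intensity of $\mu^*$ is given by*

$$\nu^*_t(x)=\int_0^t\exp\Big\{-\sum_{i=1}^2\big(\tilde N^c_i(s)+\bar N_i(s)\big)x_i\Big\}\,\nu'_s(x)\,ds, \tag{4.3}$$

*and the jump at an exact observation $T_{(j)}$ has density proportional to*

$$\nu'_{T_{(j)}}(x)\prod_{i=1}^2e^{-(\tilde n^c_{j,i}+\bar n_{j+1,i})x_i}\,(1-e^{-x_i})^{n_{j,i}}. \tag{4.4}$$

The 2009 paper prints $\nu_s$ in place of $\nu'_s$ in (4.3). The derivative is intended, since with no data the formula must return the prior; compare Riva-Palacio and Leisen (2018, Theorem 1). The original statement also assumes that $\mu_1$ and $\mu_2$ are dependent, which is not needed here.

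## 5. Concluding remarks

In a proof by shrinking intervals, one must know the order in $\varepsilon$ of the probability of a tie between groups. That order changes when the coordinates of $\mu$ are independent, which is why Epifani and Lijoi treat this case separately. Proposition 2 contains it. With independent coordinates, $\rho_s$ can be taken to be carried by the axes. The density $K(B_z,w_z)$ then vanishes whenever two groups share a failure time, and each $J_u$ has only one nonzero coordinate. Other singular intensities, such as that of the complete dependence Lévy copula, are covered as well.

The argument can also be read as an updating rule. Each new observation multiplies $w$ by its own factor $\ell$ and, if it is exact, adds its time to $B$. The rule does not depend on the number of groups, or on where the new time falls among the old ones. This is why the proofs of Propositions 1 and 2 involve no order statistics, partitions or tie counts.

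## Appendix

**A1. Proof of Proposition 1.** We start with a fact from one-variable calculus. Fix a group $i$ and write $\ell_{t,\eta}=\ell^{\,i}_{t,\eta}$, with $\ell_{0,0}\equiv1$.

**Lemma A.1.** *Let $B$ and $v$ be as in (3.1), and put $G(y)=K(B,v\,\ell_{y,0})$. Then*

$$G(0)-G(y)=\int_{(0,y]}K\big(B\cup\{t\},\,v\,\ell_{t,1}\big)\,\gamma_B(dt),\qquad 0\le y<\infty.$$

*Proof.* Put $h(t)=\int v(t,x)(1-e^{-x_i})\,\rho_t(dx)$. By (2.2), $h$ is finite and $\gamma$-integrable on bounded sets. Since $1-v\,\ell_{y,0}=(1-v)+v\,(1-e^{-x_i})\mathbf 1\{s\le y\}$, we have

$$G(y)=\exp\Big\{-\int(1-v)\,d\nu-\int_{(0,y]}h\,d\gamma\Big\}\;\prod_{u\in B}\int v(u,x)\,e^{-x_i\mathbf 1\{u\le y\}}\,\rho_u(dx). \tag{A.1}$$

Let $G^\circ(t)$ be the right-hand side at $y=t$, with the factor $u=t$ deleted if $t\in B$.

The exponential in (A.1) is continuous in $y$, because $\gamma$ has no atoms. The factor indexed by $u$ is right-continuous, and is constant except for a drop of size $h(u)$ at $y=u$. Hence, on the open intervals into which $B$ divides $(0,\infty)$, the chain rule gives $-dG(t)=G^\circ(t)h(t)\,\gamma(dt)$. At $t\in B$ we have $G(t-)-G(t)=G^\circ(t)h(t)$. Together these say that

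$$-dG(t)=G^\circ(t)\,h(t)\,\gamma_B(dt).$$

Finally, $\ell_{t,1}$ and $\ell_{t,0}$ differ only on the $\nu$-null set $\{s=t\}$. So the exponential and the factors $u\ne t$ in $K(B\cup\{t\},v\,\ell_{t,1})$ multiply to $G^\circ(t)$, and the factor $u=t$ is $h(t)$. $\square$

We prove (3.3) by induction on $n$, for all $f\in\mathscr F$ at once. All integrands are jointly measurable by Tonelli's theorem. For $n=0$, the identity is (2.3).

Assume (3.3) for $n$. Let unit $n+1$ have group $i$, lifetime $Y$ and censoring time $c$. Fix $f\in\mathscr F$, and let $G_z$ be the function in Lemma A.1 for $B=B_z$ and $v=e^{-f\cdot x}w_z$. Adding $\mathbf 1_{(0,y]}$ to the $i$-th coordinate of $f$ gives another member of $\mathscr F$ and multiplies $e^{-f\cdot x}$ by $\ell_{y,0}$. Therefore conditional independence, (1.1) and the induction hypothesis give

$$\mathrm E\big[e^{-\mu(f)}\mathbf 1_A(D_n)\mathbf 1\{Y>y\}\big]
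=\mathrm E\big[e^{-\mu(f)-\mu_i(0,y]}\mathbf 1_A(D_n)\big]
=\int_AG_z(y)\,m_n(dz) \tag{A.2}$$

for every Borel $A\subset\mathcal Z^n$ and $0\le y<\infty$.

If $c<\infty$, then (A.2) with $y=c$ is the identity (3.3) for $n+1$ on the set $A\times\{(c,0)\}$.

For finite $y\le c$, subtract (A.2) from its value at $0$. Both quantities are at most $1$, and Lemma A.1 gives

$$\mathrm E\big[e^{-\mu(f)}\mathbf 1_A(D_n)\mathbf 1\{Y\le y\}\big]
=\int_A\int_{(0,y]}K\big(B_z\cup\{t\},\,e^{-f\cdot x}w_z\,\ell_{t,1}\big)\,\gamma_{B_z}(dt)\,m_n(dz).$$

This is (3.3) for $n+1$ on the set $A\times(0,y]\times\{1\}$.

Both sides of (3.3) for $n+1$ are measures, carried by the samples whose last observation is censored at $c$ or is exact and at most $c$. The sets just considered form a $\pi$-system generating the Borel sets of this space. They have finite measure, and countably many of them cover the space. Hence the two measures are equal. $\square$

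**A2. Proof of Proposition 2.** By (3.3) with $f=0$, the data have the finite density $K(B_z,w_z)$, so $0<K(B,w)<\infty$ almost surely. In particular $\int(1-w)\,d\nu<\infty$, and $0<\int w(u,x)\rho_u(dx)<\infty$ for each $u\in B$. Dividing the integrand in (3.3) by this density, we obtain, almost surely,

$$\mathrm E\big[e^{-\mu(f)}\mid D_n\big]=\frac{K(B,e^{-f\cdot x}w)}{K(B,w)}
=\exp\Big\{-\int\big(1-e^{-f\cdot x}\big)\,w\,d\nu\Big\}\prod_{u\in B}\frac{\int e^{-f(u)\cdot x}\,w(u,x)\,\rho_u(dx)}{\int w(u,x)\,\rho_u(dx)}.$$

The right-hand side is the Laplace transform of (4.2) under (i)–(iii). Outside a single null set, the equality holds for all $f\in\mathscr F$ with rational endpoints and values. These countably many functions determine the law of a vector of random measures that are finite on bounded sets. $\square$

**A3. Proof of Corollary 1.** We only have to put $\nu$ in the form (2.1) and translate the notation.

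For almost every $x$, the function $t\mapsto\nu_t(x)$ is nondecreasing along the rationals, hence everywhere by continuity. Also $\nu_{0+}(x)=0$ for almost every $x$, since $\int(1\wedge|x|)\nu_t(x)\,dx\to0$ as $t\downarrow0$. A monotone function has a locally integrable derivative, and an everywhere differentiable function with integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21). Thus $\nu_t(x)=\int_0^t\nu'_s(x)\,ds$ for almost every $x$ and all $t$.

So (2.1) holds with $\gamma$ equal to Lebesgue measure and $\rho_s(dx)=\nu'_s(x)\,dx$. On the Lebesgue-null set of $s$ where the integral in (2.2) is infinite, take $\rho_s=0$ instead. By the first assertion of Proposition 2, almost surely no failure time lies in that set.

Now apply Proposition 2 and (4.1). Away from the finitely many observed times, $n_i(s)=0$ and $r_i(s)=\tilde N^c_i(s)+\bar N_i(s)$, which gives (4.3). At $s=T_{(j)}$ we have $n_i(s)=n_{j,i}$ and $r_i(s)=\tilde n^c_{j,i}+\bar n_{j+1,i}$, which gives (4.4). $\square$
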